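# How unlabeled data slow down the semi-supervised greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-supervised greedy algorithm normalizes its kernel dictionary on all inputs, but computes correlations on the labeled inputs only. This paper determines the cost of that mismatch. With $n$ labeled and $m$ unlabeled examples, the algorithm behaves in the worst case as if it had only $n^2/(n+m)$ labels. We prove an oracle inequality for arbitrary continuous kernels, and a lower bound that holds for every stopping rule. The two match, including the logarithm, when $m\le n^{2-\epsilon}$. We also show that consistency for every fixed learning problem holds exactly when $m=O(n^2)$.

*Keywords:* Semi-supervised learning; Greedy algorithm; Normalization; Data-dependent hypothesis space; Lower bound

## 1. Introduction

Semi-supervised learning is intended for problems with far more unlabeled than labeled examples. It is therefore important to know whether an algorithm remains reliable as the unlabeled sample grows. Two kinds of failure are well known. Misspecified generative models can lose accuracy (Cozman, Cohen, & Cirelo, 2003), and graph Laplacian methods can degenerate into spikes (Calder, Slepčev, & Thorpe, 2023; Nadler, Srebro, & Zhou, 2009).

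The algorithm of Chen, Zhou, Tang, Li, and Pan (2013) uses neither a generative model nor a graph. It places a kernel function at each input, normalizes these functions on the pooled sample, and runs the orthogonal greedy algorithm on the labels. The bound stated there does not depend on $m$, and it assumes $0<k_0\le K\le k_1$. Under that assumption, normalization changes correlations by at most a bounded factor. The assumption also excludes every kernel that has a zero. This leads to our question: *for a general kernel, how many unlabeled examples can the algorithm tolerate?*

The closest earlier analysis is that of Barron, Cohen, Dahmen, and DeVore (2008), who normalize on the labeled sample. Later work treats unbounded regressors under moment conditions (Sancetta, 2016) and dictionaries of small entropy (Li & Siegel, 2024; Siegel & Xu, 2022). Bellec, Dalalyan, Grappin, and Paris (2018) analyze a semi-supervised lasso with bounded features. Moscovich and Rosset (2022) show that unsupervised rescaling can bias cross-validation. To our knowledge, the effect of pooled normalization on learning rates has not been determined.

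Write $n_*=n^2/(n+m)$. Our contributions are the following.

- We prove an oracle inequality in which $n_*$ replaces the sample size. It needs no lower bound, symmetry, or smoothness of the kernel beyond continuity, and its constants are absolute.
- For approximation exponent $q$ and $m\le n^{2-\epsilon}$, the worst-case error has exact order $(\log n/n_*)^{q/2}$. The lower bound holds for noiseless labels and for all iterates at once.
- For fixed problems, $m=O(n^2)$ is necessary and sufficient for consistency. Necessity is shown with a single ReLU kernel in the plane.

Section 2 describes the algorithm, and Section 3 states the results. The upper and lower bounds are proved in Sections 4 and 5. Section 6 discusses what remains open.

## 2. The semi-supervised greedy algorithm

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\rho$ be a distribution on $\mathcal X\times[-1,1]$ with marginal $\rho_{\mathcal X}$ and regression function $f_\rho$. We observe independent examples $z_i=(x_i,y_i)\sim\rho$, $i\le n$, and independent inputs $x_{n+1},\dots,x_N\sim\rho_{\mathcal X}$, where $N=n+m$.

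The empirical measures of the labeled and pooled inputs are $\rho_n$ and $\rho_N$. We write $\|\cdot\|_n$, $\|\cdot\|_N$ and $\|\cdot\|_\rho$ for the $L^2$ norms of $\rho_n$, $\rho_N$ and $\rho_{\mathcal X}$. With $\pi$ denoting truncation to $[-1,1]$, the empirical error and the excess generalization error are

$$\mathcal E_{\mathbf z}(f)=\|y-f\|_n^2,\qquad R(f)=\|\pi(f)-f_\rho\|_\rho^2 .$$

The kernel $K:\mathcal X\times\mathcal X\to\mathbb R$ is any continuous function, and $K_u=K(u,\cdot)$ is the *atom* with center $u$.

**Table 2.1.** Semi-supervised greedy algorithm.

> **Step 1.** Put $g_j=K_{x_j}/\|K_{x_j}\|_N$ for $j\le N$, discarding atoms of norm zero.
>
> **Step 2.** Start from $\hat f_0=0$. Given $\hat f_k$, select an atom with the largest *score* $|\langle y-\hat f_k,g_j\rangle_n|$. Let $\hat f_{k+1}$ minimize $\mathcal E_{\mathbf z}$ over the span of the selected atoms. Halt when all scores vanish.

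Chen et al. (2013) print "arg min" in the selection step, which we read as "arg max". Ties may be broken by any rule. The selected atoms are linearly independent on the labeled inputs, so each fit is unique and there are at most $n$ steps.

Our lower bounds cover every stopping rule, including that of Chen et al. For the upper bounds we stop at a correlation threshold, in the manner of Zhang (2009) and Xu, Lin, Zeng, and Xu (2014). We denote by $\hat f^\lambda$ the first iterate at which all scores are at most $\lambda$.

## 3. Main results

**Definition 1.** The empirical regularizing error is

$$\hat D(\lambda)=E\min_{\alpha}\Big\{\Big\|\sum_j\alpha_jg_j-f_\rho\Big\|_n^2+\lambda\|\alpha\|_1\Big\}.$$

**Theorem 1.** *Let $n_*\ge1$ and $\lambda\ge\lambda_*:=\sqrt{160\log(en_*)/n_*}$. For every $K$ and $\rho$,*

$$E\,R(\hat f^\lambda)\le 8\hat D(\lambda)+\frac{2700}{n_*}.$$

To measure the harm done by unlabeled data, we use a class of problems that does not depend on $m$. It is defined by the approximation condition of Chen et al. (2013), restricted to centers that the labeled sample is likely to contain.

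**Definition 2.** For $0<q\le1$, let $\mathcal P_{q,n}$ consist of all triples $(\mathcal X,K,\rho)$ such that

$$D_n(\lambda):=\inf_{\alpha}\Big\{\Big\|\sum_u\alpha_u\frac{K_u}{\|K_u\|_\rho}-f_\rho\Big\|_\rho^2+\lambda\|\alpha\|_1\Big\}\le\lambda^q\qquad\text{for all }\lambda>0.$$

Here $u$ ranges over the points with $\rho_{\mathcal X}(\{u\})\ge 2\log n/n$ and $\|K_u\|_\rho>0$. The worst-case error of the best iterate is

$$\mathcal R_q(n,m)=\sup_{\mathcal P_{q,n}}E\min_kR(\hat f_k).$$

**Theorem 2.** *Fix $0<q\le1$. The following hold for all sufficiently large $n$.*

*(a) For every $m\ge0$, we have $\mathcal R_q(n,m)\ge c\min\{1,n_*^{-q/2}\}$. If $n_*\ge1$, then*

$$\mathcal R_q(n,m)\le\sup_{\mathcal P_{q,n}}E\,R(\hat f^{\lambda_*})\le C\Big(\frac{\log(en_*)}{n_*}\Big)^{q/2}.$$

*The constants $c,C>0$ are absolute.*

*(b) For $0<\epsilon\le1$ and $0\le m\le n^{2-\epsilon}$,*

$$\mathcal R_q(n,m)\asymp\Big(\frac{(n+m)\log n}{n^2}\Big)^{q/2}.$$

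*The constants and the required size of $n$ depend only on $q$ and $\epsilon$.*

Thus the supervised rate survives when $m=O(n)$, and the error tends to zero uniformly if and only if $m=o(n^2)$. For example, when $q=1$, adding $n^{3/2}$ unlabeled examples lowers the rate exponent from $1/2$ to $1/4$.

The worst case in Theorem 2 may change with the sample sizes. For a fixed problem the threshold is slightly different.

**Theorem 3.** *Let $m=m(n)$ be any sequence.*

*(a) Suppose $m=O(n^2)$. If $f_\rho$ lies in the $L^2_{\rho_{\mathcal X}}$ closure of $\operatorname{span}\{K_u:u\in\operatorname{supp}\rho_{\mathcal X}\}$, then $E\,R(\hat f^{\lambda_n})\to0$ for some thresholds $\lambda_n$, which may depend on the problem.*

*(b) Suppose $m/n^2$ is unbounded. Let $\mathcal X=\{x\in\mathbb R^2:|x|\le2\}$ and*

$$K(u,x)=\max\{u\cdot x-1,0\}.$$

*There are a rotation-invariant marginal and a subsequence of sample sizes along which*

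$$\max_k\|\pi(\hat f_k)\|_\rho\to0\quad\text{in probability}$$

*whenever the labels vanish off the boundary circle. This includes the noiseless labels $y=K_u(x)$ for some $u\in\operatorname{supp}\rho_{\mathcal X}$ with $\|K_u\|_\rho>0$.*

In (b), the target is a single atom. By (a), the algorithm learns it without unlabeled data. With too many unlabeled data, every iterate predicts zero on nearly all new inputs.

## 4. Error analysis

The usual analysis charges every selected atom the same complexity. Here an atom concentrated on the labeled inputs can be selected while making little progress. Such atoms are rare, however, so they can be charged less. We choose the charges so that the progress of each step pays for its complexity.

### 4.1. Estimate of the sample error

We use offset symmetrization (Liang, Rakhlin, & Sridharan, 2015) with symmetric data-dependent penalties (Huang, Cheang, & Barron, 2008). We also need a bound of Haussler (1995). A class of $[0,1]$-valued functions of pseudo-dimension at most $k$ has an $\varepsilon$-net of size at most $e(k+1)(2e/\varepsilon)^k$ in $L^1$ of any empirical measure. Consequently, the truncation of a $k$-dimensional linear space has an $\varepsilon$-net of size at most $(60/\varepsilon)^k$ for $0<\varepsilon\le1$.

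Draw an independent ghost sample $z_1',\dots,z_n'$ from $\rho$. Denote its inputs by $x_{N+1},\dots,x_P$, where $P=N+n$. Call the $2n$ labeled and ghost inputs *marked*.

**Proposition 1.** *Give each point $x_j$, $j\le P$, a weight $p_j\in[0,\infty]$ depending on the inputs. Assume that every point keeps its weight when any $z_i$ is exchanged with $z_i'$. Let $S\subset\{1,\dots,N\}$ and $\hat f\in\operatorname{span}\{K_{x_j}:j\in S\}$ be computed without the ghost sample. Then, for $0<\varepsilon\le1$,*

$$E\,R(\hat f)\le2E\Big[\mathcal E_{\mathbf z}(\hat f)-\mathcal E_{\mathbf z}(f_\rho)+\sum_{j\in S}p_j\Big]+20\varepsilon+\frac{9600}{n\varepsilon}E\sum_{j\le P}e^{-np_j/80}.$$

**Proof.** For $|f|\le1$, put $\ell_f(z)=(f(x)-y)^2-(f_\rho(x)-y)^2$. Then $|\ell_f|\le4$, $E\ell_f=R(f)$ and $E\ell_f^2\le16R(f)$. Hence $R(f)\le E(2\ell_f-\ell_f^2/16)$. Define

$$W_i(f)=2\ell_f(z_i')-\tfrac1{16}\ell_f(z_i')^2-2\ell_f(z_i),\qquad W(f)=\frac1n\sum_iW_i(f).$$

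Truncation does not increase $\mathcal E_{\mathbf z}$, so it suffices to bound

$$E\sup_{S,f}\Big\{W(f)-2\sum_{j\in S}p_j\Big\}.\tag{4.1}$$

Here $S$ runs over subsets of $\{1,\dots,P\}$, and $f$ over the corresponding truncated span.

Exchange each pair $z_i,z_i'$ independently with probability $1/2$. This preserves the distribution of the data, the function classes and their penalties. Fix the data and $f$, and write $a=\ell_f(z_i)$, $b=\ell_f(z_i')$ and $\psi(t)=2t-t^2/32$. After the exchange,

$$W_i=\pm(\psi(b)-\psi(a))-\frac{a^2+b^2}{32}$$

with a fair random sign. Since $(\psi(b)-\psi(a))^2\le10(a^2+b^2)$ and $\cosh t\le e^{t^2/2}$, we obtain $Ee^{W_i/160}\le1$. Therefore $Ee^{nW(f)/160}\le1$.

For each $S$, take an $\varepsilon$-net on the marked inputs. Replacing $f$ by a nearest net element changes $W(f)$ by at most $20\varepsilon$. By Jensen's inequality, the conditional version of (4.1) is at most

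$$20\varepsilon+\frac{160}{n}\log\sum_S\prod_{j\in S}\frac{60}{\varepsilon}e^{-np_j/80}
=20\varepsilon+\frac{160}{n}\sum_j\log\Big(1+\frac{60}{\varepsilon}e^{-np_j/80}\Big).$$

Now use $\log(1+t)\le t$. □

The weights will be built from the marked share of each atom,

$$s_j=\sum_{i\text{ marked}}\omega_{ji},\qquad \omega_{ji}=\frac{K(x_j,x_i)^2}{\sum_{l\le P}K(x_j,x_l)^2},$$

with the convention $0/0=0$.

**Lemma 1.** *Every dictionary element satisfies $\|g_j\|_n^2\le(N/n)s_j$. Moreover,*

$$E\sum_js_j\le2n,\qquad E\sum_js_j^2\le2n\Big(E\max_i\omega_{1i}+\frac{2n}{P}\Big).$$

**Proof.** Let $a$, $a'$ and $b$ be the sums of $K(x_j,\cdot)^2$ over the labeled, ghost and unlabeled inputs. Then

$$\frac nN\|g_j\|_n^2=\frac{a}{a+b}\le\frac{a+a'}{a+a'+b}=s_j.$$

By exchangeability, the two expectations are unchanged if the marked set is replaced by an independent uniform subset of size $2n$. One index is then marked with probability $p=2n/P$, and two distinct indices with probability at most $p^2$. Given the inputs, this yields $Es_j\le p$ and $Es_j^2\le p\max_i\omega_{ji}+p^2$. Sum over $j$. □

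### 4.2. Estimate of the hypothesis error

The next bound is a penalized form of the greedy recursion in Barron et al. (2008). It holds for any normalization of the atoms.

**Proposition 2.** *Let $S$ index the atoms selected for $\hat f^\lambda$. For every $h=\sum_j\alpha_jg_j$,*

$$\mathcal E_{\mathbf z}(\hat f^\lambda)+\sum_{j\in S}\frac{\lambda^2}{\|g_j\|_n^2}\le\mathcal E_{\mathbf z}(h)+4\lambda\|\alpha\|_1 .$$

**Proof.** Put $\Delta_k=\mathcal E_{\mathbf z}(\hat f_k)-\mathcal E_{\mathbf z}(h)$, and let $\mu_k$ be the largest score at step $k$. Fix $b>2\lambda\|\alpha\|_1$. The residual is orthogonal to $\hat f_k$, so

$$\Delta_k\le2\langle y-\hat f_k,h\rangle_n\le b\mu_k/\lambda.\tag{4.2}$$

Let $\Psi(t)=t$ for $t\le b$, and $\Psi(t)=2b-b^2/t$ for $t>b$. This function is increasing, concave and bounded above by $2b$.

Before stopping we have $\mu_k>\lambda$. Together with (4.2), this gives $\Psi'(\Delta_k)\mu_k^2\ge\lambda^2$. If $g$ is selected next, then $\Delta_k-\Delta_{k+1}\ge\mu_k^2/\|g\|_n^2$. Concavity now gives

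$$\Psi(\Delta_{k+1})\le\Psi(\Delta_k)-\lambda^2/\|g\|_n^2 .$$

At the stopping step, (4.2) gives $\Delta_k\le b$, so $\Psi(\Delta_k)=\Delta_k$. Sum over the steps and let $b\downarrow2\lambda\|\alpha\|_1$. □

### 4.3. Estimate of learning rates

**Proof of Theorem 1.** Take $p_j=\lambda^2n/(Ns_j)$. These weights have the required symmetry, and $p_j\le\lambda^2/\|g_j\|_n^2$ by Lemma 1.

Let $h$ attain the minimum in Definition 1. It depends only on the inputs, so $\mathcal E_{\mathbf z}(h)-\mathcal E_{\mathbf z}(f_\rho)$ has conditional mean $\|h-f_\rho\|_n^2$. Propositions 1 and 2 give, for all $n$, $m$, $\lambda>0$ and $0<\varepsilon\le1$,

$$E\,R(\hat f^\lambda)\le8\hat D(\lambda)+20\varepsilon+\frac{9600}{n\varepsilon}E\sum_j\exp\Big(-\frac{\lambda^2n_*}{80s_j}\Big).\tag{4.3}$$

For $a\ge1$ and $0\le s\le1$, we have $e^{-a/s}\le se^{-a}$. If $\lambda\ge\lambda_*$, Lemma 1 therefore bounds the expected sum by $2n/(en_*)^2$. Choose $\varepsilon=1/n_*$. □

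**Proof of the upper bounds in Theorem 2.** At most $n$ centers are allowed in Definition 2. Each is missed by the labeled sample with probability at most $n^{-2}$.

When all are present, a function in Definition 2 agrees on the sample with a combination of the $g_j$. Its coefficients have absolute sum $\sum_u|\alpha_u|\|K_u\|_N/\|K_u\|_\rho$, whose mean is at most $\|\alpha\|_1$. When a center is missing, use the zero function. It follows that

$$\hat D(\lambda)\le D_n(\lambda)+1/n.$$

Apply Theorem 1 with $\lambda=\lambda_*$. □

**Proof of Theorem 3(a).** Here $n_*$ is bounded away from zero. For $u\in\operatorname{supp}\rho_{\mathcal X}$, either $K_u$ vanishes on the support or $\|K_u\|_\rho>0$. In both cases, given $x_1=u$, we have $\max_i\omega_{1i}\to0$ almost surely. Hence $E\max_i\omega_{1i}\to0$.

Fix $\lambda$ and $\varepsilon$. By $e^{-t}\le t^{-2}$ and Lemma 1, the last term of (4.3) is at most

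$$C_{\lambda,\varepsilon}\Big(\frac{E\max_i\omega_{1i}}{n_*^2}+\frac{2}{nn_*}\Big)\to0 .$$

Let $h=\sum_l\beta_lK_{u_l}$ be a finite sum with centers in the support. Replace each center by the nearest labeled input. Uniform continuity of $K$ gives

$$\limsup_n\hat D(\lambda)\le\|h-f_\rho\|_\rho^2+\lambda\|K\|_\infty\|\beta\|_1 .$$

Since $h$ and $\varepsilon$ are arbitrary, $\lim_{\lambda\downarrow0}\limsup_nE\,R(\hat f^\lambda)=0$. A diagonal argument supplies $\lambda_n$. □

**Remark 1.** The polynomial loss comes from Step 1. Suppose we keep all $N$ centers but normalize by $\|\cdot\|_n$. The same proof, with $p_j=\lambda^2=160\log(2N)/n$ and $\varepsilon=1/n$, gives error $O((\log(2N)/n)^{q/2})$ on $\mathcal P_{q,n}$. For polynomial $m$, this is the rate of Barron et al. (2008).

## 5. Lower bound analysis

In the first two constructions, $\mathcal X$ is finite and $y=f(x)$. Multiplying $f$ by $c\in(0,1]$ multiplies the iterates by $c$, and multiplies $D_n$ by at most $c$. We may therefore verify $D_n(\lambda)\le C\lambda^q$ and rescale at the end.

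### 5.1. Spikes that absorb the labels

**Proof of the lower bound in Theorem 2(a).** Put $\tau=\min\{1,n_*^{-1/2}\}$ and $\delta=\tau^{1-q}/4$. Let $\mathcal X=T\cup\{u,w\}$, where $|T|=N^3$. Spread mass $\tau^q/2$ evenly over $T$, give $u$ mass $1/4$, and give $w$ the rest. Set

$$f=1_T,\qquad K_t=1_t\quad(t\in T),\qquad K_u=1_u,\qquad K_w=1_u+\delta1_T .$$

Comparing with $0$ and with $f=(K_w-K_u)/\delta$ gives

$$D_n(\lambda)\le\min\{\tau^q,8\lambda\tau^{q-1}\}\le8\lambda^q.$$

With probability tending to one uniformly in $m$, no point of $T$ is drawn twice, $\rho_n(T)\le\tau^q$, and $\rho_N(u)\ge1/9$. The second assertion uses $n\tau^q\ge\sqrt n$.

Suppose the residual is the indicator of a nonempty set of labeled points of $T$, as it is initially unless it vanishes. Their own atoms have score $\sqrt N/n\ge\tau$. The score of $K_w$ is at most $3\delta\tau^q<\tau$, and all other scores vanish. The algorithm therefore removes these points one at a time and then halts.

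Every iterate vanishes on all but at most $n$ points of $T$, so its error is at least $\tau^q/4$. Rescale $f$ by $1/8$. □

### 5.2. The logarithmic factor

The next construction first raises the residual on a set of spikes to height about $\sqrt{\log n}$. It then makes the algorithm select spikes that carry tiny perturbations at points with no label. Finally, it amplifies those perturbations before the rest of the signal is fitted. The amplifier is an ill-conditioned triangular system, in the spirit of Kahan (1966).

**Proof of the lower bound in Theorem 2(b).** All limits below are uniform over $m\le n^{2-\epsilon}$.

*Construction.* Set

$$\tau=\sqrt{\frac{\log n}{n_*}},\quad A=\lceil\tau^{-q/4}\rceil,\quad L=\frac{\log A}{4},\quad G=\Big\lceil\frac{n\tau^q}{L}\Big\rceil,\quad \nu=\frac{GL}{n}.$$

For large $n$, we have $n^{-1/2}\le\tau\le n^{-\epsilon/3}$. Hence $n^{q\epsilon/12}\le A\le2n^{1/8}$, $L\asymp\log n$, and $\nu\sim\tau^q$. For a constant $0<\kappa<1/20$ chosen below, put

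$$J=\lceil20\log N\rceil,\quad\eta=N^{-2},\quad\sigma=A^{-1/2},\quad\gamma=\kappa\tau\sqrt{10J},\quad\delta=\kappa^2\tau/\nu .$$

The input space contains the following distinct points.

| Points | Mass | Value of $f$ |
|---|---|---|
| $\xi_0$ | $\nu$ | $1$ |
| $\xi_1,\dots,\xi_J$ | $1/(10J)$ each | $\gamma$ |
| sets $T_1,\dots,T_G$, each of size $\lceil AN/n\rceil$ | $1/n$ per set, spread evenly | $0$ |
| sets $V_1,\dots,V_G$, each of size $A$ | $L/n$ per point | $\sigma$ |
| $u,u',w,w'$ | $1/10$ each | $0$ |

Write $T=\bigcup_jT_j$ and $V=\bigcup_jV_j$. Define

$$K_u=1_u,\quad K_w=1_u+\delta f1_{V^c},\quad K_{u'}=1_{u'},\quad K_{w'}=1_{u'}+\delta f1_V,\tag{5.1}$$

and let $K_x=0$ at the other points of the table. Add one new center for each of the following atoms:

$$a_0=1_{\xi_0}+\sqrt L\,1_T,\qquad a_1=1_{\xi_1}-\eta1_{\xi_0},\qquad a_l=1_{\xi_l}-\tfrac321_{\xi_{l-1}}\quad(2\le l\le J),$$

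$$d_{t,v}=1_t+\eta1_v\qquad(t\in T_j,\ v\in V_j,\ j\le G).$$

The new centers have label zero and share the remaining mass $1/2-o(1)$ equally.

We have $\|f\|_\rho^2\sim2\nu$ and $f=(K_w-K_u+K_{w'}-K_{u'})/\delta$. Thus

$$D_n(\lambda)\le\min\{3\nu,4\lambda/\delta\}\le C\lambda^q .$$

*The sample.* Let $Q=\lceil36/(q\epsilon)\rceil$. With probability tending to one, the following all hold.

1. Every center of a nonzero atom is drawn.
2. The labeled and pooled frequencies of $\xi_0,\dots,\xi_J,u,u',T,V$ are uniformly $1+o(1)$ times their masses.
3. Every $t\in T$ is drawn at most $Q$ times, and every $v\in V$ is labeled at most $\log^2n$ times.
4. Every $V_j$ contains a point that does not occur in the labeled sample.
5. At least $G/2$ of the sets $T_j$ meet the labeled sample.

For (1), there are $O(N\tau^{q/2})$ new centers, so each is missed with probability at most $\exp(-c\tau^{-q/2})$. Chernoff's bound gives (2) and the second part of (3). The first part of (3) fails with probability at most $|T|A^{-Q}\le1/n$.

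For (4) and (5), we use the negative association of multinomial counts (Dubhashi & Ranjan, 1998). A given $v$ is not labeled with probability at least $e^{-2L}=A^{-1/2}$, so (4) fails with probability at most $Ge^{-\sqrt A}$. Each $T_j$ is hit with probability at least $1-e^{-1}$, so Chebyshev's inequality gives (5).

*Two score bounds.* Work on this event, and let $r$ be the current residual. We have $\|r\|_n^2\le\|f\|_n^2\le3\nu$. While $r(u)=r(u')=0$, every atom in (5.1) therefore has score at most

$$3\sqrt{11}\,\delta\nu\le10\kappa^2\tau.\tag{5.2}$$

Suppose $|r|\le\sigma$ on the labeled points of $V$, and $t$ either is not labeled or has zero residual. If $v$ is labeled $k_v$ times, then $\|d_{t,v}\|_N\ge\eta\sqrt{k_v/N}$. The score of $d_{t,v}$ is then at most

$$\sigma\sqrt{k_v/n_*}=o(\tau).\tag{5.3}$$

*Phase 1.* Initially the score of $a_0$ is asymptotic to $\sqrt{\nu/2}\gg\tau$. The score of $a_1$ is asymptotic to $\kappa\tau$, and those of $a_2,\dots,a_J$ to $\kappa\tau/\sqrt{13}$. By (5.2) and (5.3), $a_0$ is selected.

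*Phase 2.* Call $d_{t,v}$ *hidden* if $t$ occurs in the labeled sample and $v$ does not. On the labeled inputs, such an atom equals $1_t$. Suppose that only $a_0$ and hidden atoms have been selected. Let $T'$ contain the labeled points of $T$ not yet used. The coefficient of $a_0$ is

$$\theta=\frac{\rho_n(\xi_0)}{\rho_n(\xi_0)+L\rho_n(T')}\in[1/3,1].$$

The residual is $1-\theta$ at $\xi_0$, is $-\theta\sqrt L$ on $T'$, and is zero at the used points. At all other labeled inputs it equals $f$.

By (4), each $t\in T'$ has a hidden atom. By (3), its score is at least

$$\frac{\sqrt{L/n_*}}{3\sqrt{Q+1}}\ge c_1\tau,$$

where $c_1>0$ depends only on $q$ and $\epsilon$. Choose $\kappa<c_1/2$. This score then exceeds (5.2), (5.3) and the scores of all the $a_l$.

It remains to compare atoms at the same $t\in T'$. Suppose $t$ occurs $k$ times in the labeled sample and $k'$ times in the pooled sample. Apart from the common factor $(n_*k')^{-1/2}$, a hidden atom has score at least

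$$k\theta\sqrt L\,(1-\eta^2N).$$

Any other atom at $t$ has score at most $k\theta\sqrt L-\eta\sigma$, apart from the same factor. Since $Q\sqrt L\,\eta N<\sigma$, the hidden atom wins. By induction, the algorithm selects exactly one hidden atom for each labeled point of $T$.

*Phase 3.* The labels on $T\cup\{\xi_0\}$ are now fitted exactly. Suppose $a_1,\dots,a_{l-1}$ have also been selected. The residual then equals $f$ on $V\cup\{\xi_l,\dots,\xi_J\}$ and vanishes elsewhere on the labeled sample.

The score of $a_l$ is at least $(2+o(1))\kappa\tau/\sqrt{13}$. Each later $a_{l'}$ has score $(1+o(1))\kappa\tau/\sqrt{13}$. Since $\kappa<1/20$, the bounds (5.2) and (5.3) are also smaller than the score of $a_l$. Hence $a_1,\dots,a_J$ are selected in order.

*Phase 4.* The residual is now $f1_V$. The score of $K_{w'}$ has order $\delta\nu=\kappa^2\tau$, and all other scores are $o(\tau)$. After $K_{w'}$ is selected, the residual at $u'$ has magnitude of order $\kappa^2\tau$, and the residual on $V$ lies in $[0,\sigma]$. So $K_{u'}$ is selected next. The residual then vanishes, and the algorithm halts.

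On the labeled sample, these two atoms are orthogonal to all earlier selections. They leave the earlier coefficients unchanged and contribute at most $\sigma$ on $V$.

*The error.* At most $2G$ hidden atoms are selected. In Phases 1–3, every iterate therefore vanishes on at least $(A-2)G$ points of $V$. Its error is at least $(1-2/A)\nu$.

In Phase 4, the coefficients $\beta_l$ of the $a_l$ satisfy

$$\beta_J=\gamma,\qquad\beta_l=\gamma+\tfrac32\beta_{l+1}\quad(1\le l<J),\qquad\beta_0=1+\eta\beta_1 .$$

Every selected hidden atom $d_{t,v}$ has coefficient $-\beta_0\sqrt L$. At its point $v$, the iterate is thus at most

$$\sigma-\eta^2\gamma(3/2)^{J-1}\le1-\tfrac23N^3 .$$

This value is truncated to $-1$, even after rescaling $f$ by a fixed constant. By (5), there are at least $G/2$ such points, so the error is at least $\nu/2$.

After rescaling, all iterates have error at least $c\nu\ge c\tau^q$ with probability tending to one. □

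### 5.3. A fixed kernel and a fixed distribution

The final comparison of scores below is a version of the exact recovery argument of Tropp (2004). Here it forces the selection of useless atoms.

**Proof of Theorem 3(b).** Let $\Gamma$ be the boundary circle. For $0<h\le\pi/4$, let $\Gamma_h$ be the centered circle of radius $1/(2\cos h)$. An atom centered on $\Gamma_h$ vanishes on all these inner circles. If its center has angle $\varphi$, its value at angle $\theta$ on $\Gamma$ is

$$\max\Big\{\frac{\cos(\theta-\varphi)}{\cos h}-1,\,0\Big\}.$$

This cap vanishes at angular distance at least $h$ from $\varphi$. Within distance $h/2$, it is at least half its maximum. An atom centered on $\Gamma$ has the same form on $\Gamma$, with $\cos h=1/4$.

*The marginal.* Every circle carries a multiple of its uniform measure. At stage $0$, give $\Gamma_{\pi/4}$ mass $1/4$, and set $p_1=1/8$. At stage $j\ge1$, choose a sample size $n=n_j$ as specified below, and write $m=m(n)$. Give mass $p_j2^{-l}$ to $\Gamma_{h_l}$, where

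$$h_l=\frac{4^l}{mp_j},\qquad1\le l\le\ell:=\lceil\tfrac14\log_2n\rceil .$$

Then set $p_{j+1}=p_j/(2N)$. After all stages, give $\Gamma$ the remaining mass, which is at least $1/2$.

Since $m(n)/n^2$ is unbounded, we can make both $n$ and $mp_j/n^2$ as large as we wish at stage $j$. The estimates below are uniform in the choices made at later stages. At sample size $n_j$, a point from a later stage is drawn with probability at most $p_j$.

*Old atoms.* Call an atom *old* if its center lies on $\Gamma$ or on a circle from an earlier stage. The old caps have half-width at least some $h_*>0$, fixed before $n_j$ is chosen. With probability tending to one, every arc of $\Gamma$ of angle $h_*$ has pooled frequency at least $h_*/(8\pi)$. All normalized old atoms are then bounded on $\Gamma$ by $B=2\sqrt{8\pi/h_*}$.

*New atoms.* For a labeled $x_i\in\Gamma$, let $W_i$ be the least $h_l$ for which some unlabeled point of $\Gamma_{h_l}$ lies within angle $h_l/2$ of $x_i$. Put $W_i=\infty$ if there is none. Then

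$$\Pr(W_i>h_l)\le\exp\big(-2^l/(2\pi)\big).$$

Consequently, all the $W_i$ are finite with probability at least $1-n\exp(-n^{1/4}/(2\pi))$, and

$$E[W_i;\,W_i<\infty]\le C/(mp_j).$$

For finite $W_i$, let $I_i$ be the arc of $\Gamma$ within angle $2W_i$ of $x_i$. Otherwise let $I_i$ be empty. Condition on $x_i$, on which inputs lie on $\Gamma$, and on all the inner inputs. The other inputs on $\Gamma$ remain uniform, so each lies in $I_i$ with probability at most $W_i$.

It follows that some $I_i$ contains a second labeled point with probability at most $Cn^2/(mp_j)$. Also $E\rho_N(I_i)\le1/N+C/(mp_j)$, and hence

$$E\sum_i\sqrt{\rho_N(I_i)}\le C'n/\sqrt{mp_j}.$$

The normalized atom that defines $W_i$ has value $H_i\ge\frac12\rho_N(I_i)^{-1/2}$ at $x_i$.

We can therefore choose $n_j>n_{j-1}$, with $mp_j\ge n^2$, so that the following hold with probability at least $1-1/j-p_j$:

- No later stage is sampled, and all normalized old atoms are bounded by $B$ on $\Gamma$.
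- Each labeled $x_i\in\Gamma$ has a normalized new atom equal to $H_i$ at $x_i$ and zero at all other labeled inputs.
- $\sum_iH_i^{-1}<1/B$.

*The iterates.* Let $r$ be any nonzero residual that vanishes off $\Gamma$. Every old atom has score at most

$$\frac Bn\sum_i|r_i|<\frac1n\max_iH_i|r_i|,$$

and the right side is the score of a new atom. New atoms vanish at all inner inputs, so the residual stays zero there. By induction, only new atoms are selected.

Each selected atom is nonzero at a labeled input, and its half-width is at most $h_\ell\le4n^{-3/2}$. Hence all iterates vanish outside a set of mass at most $nh_\ell$. This gives

$$\max_k\|\pi(\hat f_k)\|_\rho^2\le4n^{-1/2}.$$

Finally, for any $u\in\Gamma_{\pi/4}$, the labels $y=K_u(x)$ lie in $[0,1]$ and vanish almost surely off $\Gamma$, while $\|K_u\|_\rho>0$. □

**Remark 2.** The same proof applies to the pure greedy algorithm. It also applies to the lasso over the $g_j$, with any positive penalty. Indeed, replace every old atom by the combination of isolating new atoms that agrees with it on the labeled points of $\Gamma$. This does not increase the empirical error, and it strictly reduces the coefficient norm. A lasso minimizer therefore uses only new atoms that are nonzero at some labeled input.

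## 6. Conclusion and discussion

Pooled normalization reduces the effective sample size of the semi-supervised greedy algorithm from $n$ to $n^2/(n+m)$ in the worst case. Uniform consistency holds exactly when $m=o(n^2)$, and consistency for every fixed problem exactly when $m=O(n^2)$. Normalizing on the labeled inputs removes the polynomial loss while keeping all unlabeled centers. Two questions remain.

1. **The transition range.** When $n_*$ tends to infinity more slowly than every power of $n$, our bounds differ by the factor $(\log n_*)^{q/2}$. We do not know whether this factor is necessary there.
2. **Mercer kernels.** The upper bounds apply to them. However, the kernels used for Theorem 2 are nonsymmetric, and the kernel in Theorem 3(b) is symmetric but indefinite. We have not determined the worst-case rate for positive semi-definite kernels.
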